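# A short derivation of the misclassification error of a minimum distance rule for high dimensional data

Claude

*Autonomous unpublished manuscript*

## Abstract

An observation is to be assigned to one of two $p$-variate normal groups with a common covariance matrix, whose estimate has $n<p$ degrees of freedom. Srivastava (2006) expanded the error of a minimum distance rule based on the Moore–Penrose inverse, assuming that four normalized traces of the covariance matrix and a normalized distance between the means converge. A short proof is given under the same assumptions, with a factor of 2 corrected. For fixed sample sizes, the error converges as $p\to\infty$ to a Student $t$ probability, and the expansion follows with a remainder $O(n^{-1})$ in place of $o(n^{-1/2})$. When $n$ grows with $p$, the remainder is $O(n^{-1}+np^{-1/2})$, which is $o(n^{-1/2})$ if $n=o(p^{1/3})$. Examples show that the correction is necessary and that this range cannot be enlarged to $n=O(p^{1/3})$.

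*AMS subject classification:* primary 62H30; secondary 62H10

*Keywords:* Discriminant analysis; Misclassification error; Moore–Penrose inverse; Student's $t$ distribution; Total variation distance

## 1. Introduction

Suppose that a new observation $\boldsymbol x_0$ comes from one of two groups $\Pi_i: N_p(\boldsymbol\mu_i,\Sigma)$, $i=1,2$, where $\Sigma$ is positive definite. Independent samples of sizes $N_1$ and $N_2$ provide the mean vectors $\bar{\boldsymbol x}_1,\bar{\boldsymbol x}_2$ and the pooled covariance matrix $S$, with
$$n=N_1+N_2-2,\qquad 1\le n<p,$$
degrees of freedom. Let $S^+$ be the Moore–Penrose inverse of $S$. The minimum distance rule of Srivastava [7] assigns $\boldsymbol x_0$ to $\Pi_1$ when
$$a(\boldsymbol x_0-\bar{\boldsymbol x}_1)'S^+(\boldsymbol x_0-\bar{\boldsymbol x}_1)<(\boldsymbol x_0-\bar{\boldsymbol x}_2)'S^+(\boldsymbol x_0-\bar{\boldsymbol x}_2),\qquad a=\frac{1+N_2^{-1}}{1+N_1^{-1}},\tag{1.1}$$
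and to $\Pi_2$ otherwise. We study the probability $e_1$ that an observation from $\Pi_1$ is assigned to $\Pi_2$. The other error is obtained by interchanging the groups.

Following [7], write
$$\boldsymbol\mu_1-\boldsymbol\mu_2=n^{-1/2}\boldsymbol\delta\ne\boldsymbol 0,\qquad a_j=\frac{\operatorname{tr}\Sigma^j}{p},\qquad \theta=\Big(\frac{\boldsymbol\delta'\Sigma\boldsymbol\delta}{pa_2}\Big)^{1/2}.$$
Here $\Sigma$ and $\boldsymbol\delta$ depend on $p$. The assumption of [7] is:

**(A)** As $p\to\infty$, the numbers $a_1,\dots,a_4$ have finite positive limits, and $\theta$ has a finite limit $\theta_0$.

Define
$$k_i=\big\{2[1+N_2^{-1}+(-1)^ia^{1/2}]\big\}^{1/2},\qquad D=n+(k_1^{-2}+k_2^{-2})\theta^2,\qquad l=\frac{\theta^2}{k_1k_2D^{1/2}}.\tag{1.2}$$
With $\Phi$ and $\phi$ the standard normal distribution function and density, the expansion to be proved is
$$e_1=\tilde e_1+o(n^{-1/2}),\qquad \tilde e_1=\Phi(-l)-(l^2-1)\phi(l)\frac{\theta^2}{k_1k_2D^{3/2}}.\tag{1.3}$$

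This is Theorem 3.1 of [7], subject to two necessary corrections.

1. The formula printed in [7] has $2\theta^2$ wherever (1.2) and (1.3) have $\theta^2$. In that form it is false even for $\Sigma=I_p$; see Section 4.1.
2. The derivation in [7] lets $p\to\infty$ first and then $n\to\infty$, while the abstract announces the range $n=O(p^\gamma)$, $0<\gamma<1$. We prove (1.3) for the iterated limit, and for $n\to\infty$ with $n=o(p^{1/3})$. For every $\gamma\ge1/3$ it can fail under (A); see Section 4.2.

Errors of classification for $p>n$ have been studied by several authors. Saranadasa [6] treated a rule based on the Euclidean distance, and Raudys and Duin [4] treated Fisher's rule with a pseudo-inverse. Srivastava and Kubokawa [8] compared several rules that use $S^+$, and Hyodo [3] approximated the error of a ridge-type rule. Bodnar and Parolya [1] found the limits of weighted trace moments of $S^+$ when $p/n\to c>1$. Yamada, Hyodo and Seo [9] also studied the errors of rules based on $S^+$. We have not been able to compare our formula with theirs, and claim no priority for the corrected constant.

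The proof in [7] rests on a four-part lemma on the eigenvalues and eigenvectors of $S$. It replaces the random length of the projected mean difference by its limit, arrives at a difference of two noncentral chi-square variables, and applies an Edgeworth expansion. Our observation is that the projected mean difference should be left random. In the coordinates supplied by the data it is exactly normal, and the limiting error is then exactly a Student $t$ probability. The eigenvectors of $S$, the noncentral distributions and the Edgeworth expansion are no longer needed.

We retain two ideas from [7]: the change of variables (2.1), and the fact that two $n\times n$ Gram matrices are nearly scalar when $p$ is large. Both are verified below. The regression argument in Section 2.2 is the classical one for the sample correlation coefficient; see Ruben [5].

Section 2 contains the whole proof for the iterated limit. Section 3 allows $n$ to grow with $p$, using a standard inequality proved in the Appendix. Section 4 gives the two counterexamples, on which the proofs do not depend.

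## 2. Evaluation of the error when $p$ tends to infinity first

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $T_n$ for the distribution function of Student's $t$ with $n$ degrees of freedom.

### 2.1. Reduction to $n$ dimensions

Let $\boldsymbol x_0$ come from $\Pi_1$. The vectors $a^{1/2}(\boldsymbol x_0-\bar{\boldsymbol x}_1)$ and $\boldsymbol x_0-\bar{\boldsymbol x}_2$ both have covariance matrix $(1+N_2^{-1})\Sigma$, and their cross-covariance is $a^{1/2}\Sigma$. Hence
$$\boldsymbol u_i=k_i^{-1}\big[a^{1/2}(\boldsymbol x_0-\bar{\boldsymbol x}_1)+(-1)^i(\boldsymbol x_0-\bar{\boldsymbol x}_2)\big]\sim N_p\Big(\frac{(-1)^i\boldsymbol\delta}{k_i\sqrt n},\Sigma\Big),\quad i=1,2,\tag{2.1}$$
are independent of each other and of $S$. The left side of (1.1) minus the right side is $k_1k_2\boldsymbol u_1'S^+\boldsymbol u_2$, so $e_1=P\{\boldsymbol u_1'S^+\boldsymbol u_2>0\}$.

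Write $nS=YY'$, where the $n$ columns of $Y$ are independent $N_p(\boldsymbol0,\Sigma)$ vectors, independent of $(\boldsymbol u_1,\boldsymbol u_2)$. Almost surely $Y$ has rank $n$, and then $S^+=nY(Y'Y)^{-2}Y'$. Put
$$M_1=\frac{Y'Y}{pa_1},\qquad M_2=\frac{Y'\Sigma Y}{pa_2},\qquad \boldsymbol g=\frac{Y'\boldsymbol\delta}{(\boldsymbol\delta'\Sigma\boldsymbol\delta)^{1/2}},\qquad \alpha_i=\frac{(-1)^i\theta}{k_i\sqrt n}.$$
The vector $\boldsymbol g$ is exactly $N_n(\boldsymbol0,I_n)$. Given $Y$, the two vectors $(pa_2)^{-1/2}Y'\boldsymbol u_i$ are independent, with distributions $N_n(\alpha_i\boldsymbol g,M_2)$. Therefore
$$e_1=P\big\{(\alpha_1\boldsymbol g+M_2^{1/2}\boldsymbol z_1)'M_1^{-2}(\alpha_2\boldsymbol g+M_2^{1/2}\boldsymbol z_2)>0\big\},\tag{2.2}$$
where $\boldsymbol z_1,\boldsymbol z_2$ are $N_n(\boldsymbol0,I_n)$ vectors, independent of each other and of $Y$.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma$. Diagonalizing $\Sigma$ gives
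$$M_j-I_n=(pa_j)^{-1}\sum_{r=1}^p\lambda_r^j(\boldsymbol v_r\boldsymbol v_r'-I_n),\qquad j=1,2,$$
with independent $N_n(\boldsymbol0,I_n)$ vectors $\boldsymbol v_r$. The summands have mean zero, and $E\|\boldsymbol v_r\boldsymbol v_r'-I_n\|^2=2n+n(n-1)$. Thus
$$E\|M_j-I_n\|^2=\frac{n(n+1)}{p}\,\frac{a_{2j}}{a_j^2},\qquad j=1,2.\tag{2.3}$$

### 2.2. The limiting error

For any real $b_1,b_2$,
$$P\{(b_1\boldsymbol g+\boldsymbol z_1)'(b_2\boldsymbol g+\boldsymbol z_2)>0\}=T_n\bigg(\frac{\sqrt n\,b_1b_2}{(1+b_1^2+b_2^2)^{1/2}}\bigg).\tag{2.4}$$
To see this, let $\boldsymbol w=(1+b_2^2)^{-1/2}(b_2\boldsymbol g+\boldsymbol z_2)$. Regression on $\boldsymbol w$ gives
$$(1+b_2^2)^{1/2}(b_1\boldsymbol g+\boldsymbol z_1)=b_1b_2\boldsymbol w+(1+b_1^2+b_2^2)^{1/2}\boldsymbol\varepsilon,$$
where $\boldsymbol w$ and $\boldsymbol\varepsilon$ are independent $N_n(\boldsymbol0,I_n)$ vectors. The inner product in (2.4) therefore equals
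$$|\boldsymbol w|\big[b_1b_2|\boldsymbol w|-(1+b_1^2+b_2^2)^{1/2}Z\big],\qquad Z=-\boldsymbol w'\boldsymbol\varepsilon/|\boldsymbol w|.$$
Since $Z$ is standard normal and independent of $\boldsymbol w$, the ratio $\sqrt nZ/|\boldsymbol w|$ has distribution function $T_n$. This proves (2.4), and shows that the inner product has no atom at zero. For $b_i=\alpha_i$, the right side of (2.4) is $T_n(-l)$.

Now fix $N_1,N_2$ and let $p\to\infty$ under (A). The law of $(\boldsymbol g,\boldsymbol z_1,\boldsymbol z_2)$ does not depend on $p$, the $\alpha_i$ converge, and $M_1,M_2\to I_n$ in probability by (2.3). Slutsky's theorem applied to (2.2) gives
$$e_1-T_n(-l)\to0.\tag{2.5}$$

### 2.3. The expansion

Let $R=(\chi_n^2/n)^{1/2}$, so that $T_n(x)=E\Phi(xR)$. Since $ER^2=1$,
$$2(1-ER)=E(R-1)^2\le E(R^2-1)^2=2/n.$$
Taylor's formula and the bound $|\phi'(x)|=|x|\phi(x)\le1/4$ now give
$$|T_n(x)-\Phi(x)|\le|x|\phi(x)(1-ER)+\frac{x^2}{8}E(R-1)^2\le\frac{1+x^2}{4n}.\tag{2.6}$$
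We have $l\le\theta$, because $D\ge\theta^2/k_1^2$ and $k_2>1$. The second term of $\tilde e_1$ has absolute value $l|l^2-1|\phi(l)/D$. This is at most $1/(2n)$, since $x\phi(x)$ and $x^3\phi(x)$ lie in $[0,1/2]$ for $x\ge0$. Hence
$$|T_n(-l)-\tilde e_1|\le\frac{3+\theta^2}{4n}.\tag{2.7}$$
Together, (2.5) and (2.7) prove the following theorem.

**Theorem 2.1.** *Assume (A). For all fixed $N_1,N_2$ with $n\ge1$, we have $e_1-T_n(-l)\to0$ as $p\to\infty$, and*
$$\limsup_{p\to\infty}|e_1-\tilde e_1|\le\frac{3+\theta_0^2}{4n}.$$
*In particular, (1.3) holds when $p\to\infty$ and then $n\to\infty$, with no condition on $N_1/N_2$.*

## 3. Evaluation of the error when $n$ grows with $p$

Only the appeal to Slutsky's theorem has to be made quantitative. Condition on $Y$ in (2.2). The two vectors on either side of $M_1^{-2}$ are then independent, and Lemma A.1 bounds the change in the conditional probability under each of three successive replacements.

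Replacing $M_2^{1/2}\boldsymbol z_1$ by $\boldsymbol z_1$ changes it by at most $\|M_2-I_n\|$, and so does replacing $M_2^{1/2}\boldsymbol z_2$ by $\boldsymbol z_2$. Replacing $M_1^{-2}(\alpha_2\boldsymbol g+\boldsymbol z_2)$ by $\alpha_2\boldsymbol g+\boldsymbol z_2$ then changes it by at most $2(1+\alpha_2^2|\boldsymbol g|^2)^{1/2}\|M_1-I_n\|$.

The resulting event is that of (2.4) with $b_i=\alpha_i$. Taking expectations and using the Cauchy–Schwarz inequality, we obtain
$$|e_1-T_n(-l)|\le2\big(E\|M_2-I_n\|^2\big)^{1/2}+2(1+n\alpha_2^2)^{1/2}\big(E\|M_1-I_n\|^2\big)^{1/2}.\tag{3.1}$$
Since $n\alpha_2^2=\theta^2/k_2^2\le\theta^2$, the next theorem follows from (2.3) and (2.7).

**Theorem 3.1.** *For all $N_1,N_2$ with $1\le n<p$, all positive definite $\Sigma$ and all $\boldsymbol\delta\ne\boldsymbol0$,*
$$|e_1-T_n(-l)|\le\frac{2(n+1)}{\sqrt p}\bigg[\frac{\sqrt{a_4}}{a_2}+\frac{\sqrt{(1+\theta^2)a_2}}{a_1}\bigg].$$
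*Under (A), therefore, $e_1=\tilde e_1+O(n^{-1}+np^{-1/2})$ uniformly in $N_1,N_2$, and (1.3) holds whenever $n\to\infty$ with $n=o(p^{1/3})$.*

## 4. Two examples

In both examples $N_1=N_2=N$ and $\theta=2$. Then $k_1^2=2/N$, $k_2^2=4+2/N$ and $n=2N-2$, so that
$$\alpha_1=-1+O(n^{-1}),\qquad\sqrt n\,\alpha_2=1+O(n^{-1}),\qquad\tilde e_1=\Phi(-2^{-1/2})+O(n^{-1}).\tag{4.1}$$

### 4.1. The factor of 2

Take $\Sigma=I_p$ and $\boldsymbol\delta=(2,\dots,2)'$. By Theorem 2.1,
$$\lim_{n\to\infty}\lim_{p\to\infty}e_1=\Phi(-2^{-1/2})\approx0.240.$$
Formulas (3.20) and (3.21) of [7] give instead $\Phi(-2/\sqrt3)\approx0.124$. The discrepancy arises because the vectors denoted there by $\boldsymbol w_1\pm\boldsymbol w_2$ have covariance matrix $2I_n$. The noncentrality parameters $\gamma_1,\gamma_2$ of [7] should therefore be halved, and doing so turns the printed formula into (1.3).

### 4.2. The range of $n$

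Put $q=p-1$ and take
$$\Sigma=\operatorname{diag}(\lambda,1,\dots,1),\qquad\lambda^2=200\,q^{1/2},\qquad\boldsymbol\delta=2\Big(\frac{q+\lambda^2}{\lambda}\Big)^{1/2}(1,0,\dots,0)'.$$
Then $\theta=2$, $a_1,a_2,a_3\to1$ and $a_4\to1+200^2$, so (A) holds. We let $n\to\infty$ with $q=n^3$.

The first row of $Y$ is $\lambda^{1/2}\boldsymbol g'$. Let $Y_*$ consist of the other rows, and put $M_*=Y_*'Y_*/q$ and $\sigma^2=\lambda^2/q=200\,n^{-3/2}$. Separating the first coordinate of $\boldsymbol u_i$ from the others, we may write
$$q^{-1/2}Y'\boldsymbol u_i=b_i\boldsymbol g+M_*^{1/2}\boldsymbol z_i,\qquad b_i=(1+\sigma^2)^{1/2}\alpha_i+\sigma\zeta_i,$$
where $\zeta_1,\zeta_2,\boldsymbol z_1,\boldsymbol z_2$ are standard normal, independent of each other and of $Y$.

Apply (2.4) and the argument for (3.1) conditionally on $b_1,b_2$, with $M_*$ in place of $M_2$. Here $nEb_2^2\to1$, and by (2.3) both $E\|M_*-I_n\|^2$ and $E\|M_1-I_n\|^2$ equal $(1+o(1))/n$. Averaging over $b_1,b_2$ gives
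$$|e_1-ET_n(\tau)|\le(2+2\sqrt2+o(1))\,n^{-1/2},\tag{4.2}$$
where
$$\tau=\sqrt n\,b_2\,\psi(b_1,b_2^2),\qquad\psi(x,y)=x(1+x^2+y)^{-1/2}.$$

For $y\ge0$, the function $\psi$ and its two partial derivatives are bounded by 1 in absolute value. By (4.1),
$$|\psi(b_1,b_2^2)+2^{-1/2}|\le|b_1+1|+b_2^2=O(n^{-3/4})\quad\text{in }L^2.$$
Also $\sqrt n\,b_2=1+\sqrt n\,\sigma\zeta_2+O(n^{-1})$, with a nonrandom remainder. It follows that $E\tau^2=O(1)$ and, by the Cauchy–Schwarz inequality, that
$$E\big|\tau+2^{-1/2}(1+\sqrt n\,\sigma\zeta_2)\big|=O(n^{-3/4}).$$
Using (2.6) and the identity $E\Phi(x+s\zeta_2)=\Phi(x/\sqrt{1+s^2})$, we find
$$\begin{aligned}ET_n(\tau)&=\Phi\big(-(2+200\,n^{-1/2})^{-1/2}\big)+O(n^{-3/4})\\&=\Phi(-2^{-1/2})+25\sqrt2\,\phi(2^{-1/2})\,n^{-1/2}+O(n^{-3/4}).\end{aligned}$$
Now $25\sqrt2\,\phi(2^{-1/2})>10$ and $2+2\sqrt2<5$. By (4.1) and (4.2),
$$\liminf_{n\to\infty}\sqrt n\,(e_1-\tilde e_1)>5.$$
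Thus (1.3) fails, although (A) holds and $n=O(p^\gamma)$ for every $\gamma\ge1/3$.

## Appendix

For random vectors $\boldsymbol x,\boldsymbol y$, let $d(\boldsymbol x,\boldsymbol y)=\sup_C|P\{\boldsymbol x\in C\}-P\{\boldsymbol y\in C\}|$, the supremum being over Borel sets. The lemma below is a case of the standard Hellinger bound for normal distributions; see Devroye, Mehrabian and Reddad [2, Proposition 2.2].

**Lemma A.1.** *Let $M$ be a positive definite $n\times n$ matrix, $\boldsymbol\nu\in\mathbb R^n$ and $\boldsymbol z\sim N_n(\boldsymbol0,I_n)$. Then*

(a) $d(M^{1/2}\boldsymbol z,\boldsymbol z)\le\|M-I_n\|$,

(b) $d\big(M^{-2}(\boldsymbol\nu+\boldsymbol z),\boldsymbol\nu+\boldsymbol z\big)\le2(1+|\boldsymbol\nu|^2)^{1/2}\|M-I_n\|$.

**Proof.** For densities $f_1,f_2$, put $\rho=\int\sqrt{f_1f_2}$. By the Cauchy–Schwarz inequality, their distance satisfies
$$d=\tfrac12\int\big|\sqrt{f_1}-\sqrt{f_2}\big|\big(\sqrt{f_1}+\sqrt{f_2}\big)\le(1-\rho^2)^{1/2}.$$
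For the laws $N(\nu,1)$ and $N(\beta\nu,\beta^2)$ with $\beta>0$, completing the square gives
$$\rho^2=(1-h(\beta))\,e^{-h(\beta)\nu^2/2},\qquad h(\beta)=\frac{(\beta-1)^2}{1+\beta^2},$$
so that $1-\rho^2\le(1+\nu^2)h(\beta)$.

After a rotation, we may take $M=\operatorname{diag}(m_1,\dots,m_n)$. The quantity $\rho$ is multiplicative over independent coordinates, and $1-\prod t_j\le\sum(1-t_j)$ for $t_j\in[0,1]$. Hence, for every real $s$,
$$d\big(M^s(\boldsymbol\nu+\boldsymbol z),\boldsymbol\nu+\boldsymbol z\big)^2\le(1+|\boldsymbol\nu|^2)\sum_{j=1}^nh(m_j^s).$$
Part (a) follows from $h(m^{1/2})\le(m^{1/2}-1)^2\le(m-1)^2$. Part (b) follows from
$$h(m^{-2})=(m-1)^2\frac{(m+1)^2}{1+m^4}\le4(m-1)^2.\qquad\square$$
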